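# CONTEXTUAL BANDITS WITH KNAPSACKS UNDER DEPENDENT CONTEXTS: SMALL BUDGETS AND THE VALUE OF STRICT FEASIBILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how much strict feasibility helps in contextual bandits with knapsacks (CBwK). There are $T$ rounds and $K$ resources, each with budget $B$. Let $Z$ be the optimal reward per unit of budget, $U$ the cumulative error of the learning oracles, and $\delta\in[0,1]$ the relative feasibility margin. For i.i.d. contexts and $U=\tilde O(\sqrt T)$, Guo & Liu (2025) proved regret $\tilde O((1+Z/\delta)\sqrt T)$, and $\tilde O(\sqrt T+Z\sqrt B\,T^{1/4})$ when $\delta=0$. We allow any budget and contexts with an unknown memory $m$, including Markovian and periodic contexts. One algorithm, given none of $Z,\delta,m$, has regret

$$\tilde O\Big((1+Z)(U+m)+Z\sqrt{B(1+m\rho)}\Big),\qquad \rho=1-\delta+\min\{1,K/Z\}.$$

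We prove a lower bound that matches this up to logarithms when $Z\ge1$, and up to logarithms and an additive $m$ otherwise. The margin therefore enters through $\sqrt{1-\delta}$ instead of $1/\delta$. It does not affect the minimax rate for i.i.d. contexts, but it can change the rate polynomially for dependent ones.

## 1 INTRODUCTION

CBwK models repeated decisions that draw on limited supplies. In each round a learner sees a context and picks an action, which earns a reward and uses some of each of $K$ resources. The process ends after $T$ rounds or when a resource runs out. Write $b=B/T$, let $\nu^*$ be the per-round reward of the best feasible static policy, and put $Z=\nu^*/b$.

Guo & Liu (2025) analyzed a primal–dual algorithm, AUPD, for budgets as small as $\sqrt T$. Their main theorem has one bound under strict feasibility and another without it, and they left open a lower bound for the second case. Both bounds assume i.i.d. contexts. This is restrictive when $B\ll T$, since a short run of expensive contexts can then use much of the budget. We ask:

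*What is the optimal regret at each budget and feasibility margin when contexts are dependent, and can it be reached without knowing the margin or the dependence?*

**Algorithm:** The Extrapolated Primal–Dual algorithm (XPD) uses multiplicative prices, extrapolated at every dyadic time scale. Price movement then generates an observable profit for the dual player. While this profit is small, prices are stable at all lags. When it is large, it pays for a smaller step size.

| Reference | Contexts | Margin | Regret |
|---|---|---|---|
| Chzhen et al. (2023) | i.i.d. | $\delta>0$, known | $\tilde O((1+Z/\delta)\sqrt T)$ |
| Guo & Liu (2025) | i.i.d. | $\delta>0$ | $\tilde O((1+Z/\delta)\sqrt T)$ |
| Guo & Liu (2025) | i.i.d. | $\delta\ge0$ | $\tilde O(\sqrt T+Z\sqrt B\,T^{1/4})$ |
| Ben Yahmed (2026) | i.i.d. | $\delta\ge0$ | $\tilde O((1+Z)\sqrt T)$ |
| XPD | unknown memory $m$ | $\delta\ge0$ | $\tilde O((1+Z)(\sqrt T+m)+Z\sqrt{m\rho B})$ |

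Table 1: Regret under hard stopping when $U=\tilde O(\sqrt T)$.

**Theoretical Results:** Theorem 1 strengthens both bounds of Guo & Liu under weaker assumptions, with polylogarithmic worst-case dependence on $K$. Theorem 2 gives lower bounds at every margin, including $\delta=0$. Proposition 1 shows that AUPD can have linear regret where XPD has regret $\tilde O(T^{3/4})$.

### RELATED WORK

**CBwK with independent contexts.** Badanidiyuru et al. (2018) identified the term $Z\sqrt B$ in bandits with knapsacks and used multiplicative prices. Agrawal & Devanur (2016) and Han et al. (2023) handle contexts when $B=\Omega(T^{3/4})$. Chzhen et al. (2023) reach $B=\tilde\Omega(\sqrt T)$ by restarting with new step sizes. Guo et al. (2025) remove Slater's condition for soft constraints. Ben Yahmed (2026) does so with one linear program per round and derives a hard-stopping corollary. We therefore do not claim the i.i.d. square-root rate as new.

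**Dependent inputs.** The closest work is Balseiro et al. (2023), who analyze dual mirror descent on ergodic and periodic requests. They assume a null action, budgets proportional to $T$, and rewards and costs that are visible before acting. Dorfman & Levy (2022) and Kim & Lee (2023) adapt to an unknown mixing time in stochastic optimization. Braverman et al. (2025) compete with unevenly paced strategies, using a step size tuned to the permitted unevenness. Sarkar & Sinha (2026) bound regret and constraint violation for adversarial contexts. To our knowledge, neither the small-budget rate under dependence nor the factor $\rho$ appears in earlier work.

**Borrowed techniques.** Our decision rule is the optimistic Lagrangian rule also used by AUPD. The weight update is Prod (Cesa-Bianchi et al., 2007). Extrapolation is related to optimistic online learning (Rakhlin & Sridharan, 2013) and PID pacing (Balseiro et al., 2022). Comparison with a lagged iterate follows Duchi et al. (2012) and Balseiro et al. (2023). We also use the classical Rademacher–Menshov dyadic decomposition.

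## 2 CONTEXTUAL BANDITS WITH KNAPSACKS UNDER DEPENDENCE

The context set $\mathcal X$ is countable, the action set $\mathcal A$ is finite, and $1\le B\le T$. In round $t$ the learner sees $x_t$, plays $a_t$, and observes a reward and a cost $\mathcal C_t\in[0,1]^K$. Given the past, $x_t$ and $a_t$, their means are $r(x_t,a_t)\in[0,1]$ and $c(x_t,a_t)$.

A round that would take some total cost above $B$ is void and ends the interaction. Let $\tau\le T$ be the last completed round. Contexts are defined for all $t\le T$. The history through round $t$ is $\mathcal F_t$, with $\mathcal F_0$ trivial.

**Assumption 1 (memory $m$)** *Divide the rounds into blocks $J_q=\{(q-1)m+1,\dots,qm\}$. There is a distribution $P$ such that, whenever $q\ge2$ and $qm\le T$, almost surely*

$$\Big\|\frac1m\sum_{t\in J_q}\mathrm{Law}\big(x_t\mid\mathcal F_{(q-2)m}\big)-P\Big\|_{\rm TV}\le\frac1T .$$

I.i.d. contexts have memory $1$. Independent contexts whose laws have period $m$ have memory $m$. An exogenous Markov chain with mixing time $t_{\rm mix}$ has memory $O(t_{\rm mix}\log T)$ from any initial state.

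**Regret:** Write $Pf=\mathbb E_{x\sim P}f(x)$. For a randomized policy $\pi$, let $r^\pi(x)$ and $c^\pi(x)$ be its mean reward and cost at $x$. As in Guo & Liu (2025), we assume the following program is feasible and define

$$\nu^*=\max\{Pr^\pi:\ Pc^\pi\le b\mathbf 1\},\qquad \mathrm{Regret}(T)=T\nu^*-\mathbb E\sum_{t\le\tau}r(x_t,a_t).$$

Let $\pi^*$ be optimal, with reward $r^*$ and cost $c^*$. The instance has *margin* $\delta\in[0,1]$ if some policy $\pi^0$, with cost $c^0$, satisfies $Pc^0\le(1-\delta)b\mathbf 1$. Every feasible instance has margin $0$, and a null action gives margin $1$. We assume $\nu^*>0$, since otherwise the regret is at most zero.

**Learning Oracles:** In each round, oracles supply estimates $\hat r_t\in[0,1]$ and $\check c_t\in[0,1]^K$.

**Assumption 2** *With probability at least $1-1/T$, we have $\hat r_t(x_t,a)\ge r(x_t,a)$ and $\check c_t(x_t,a)\le c(x_t,a)$ for all $t\le\tau$ and all $a$, and*

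$$\sum_{t\le\tau}(\hat r_t-r)(x_t,a_t)\le U,\qquad \max_k\sum_{t\le\tau}(c^{(k)}-\check c_t^{(k)})(x_t,a_t)\le U .$$

Assumption 2 of Guo & Liu implies this with $U=\tilde O(\sqrt T)$. For linear models, the confidence sets of Abbasi-Yadkori et al. (2011) provide such oracles for arbitrary context sequences.

## 3 EXTRAPOLATED PRIMAL–DUAL ALGORITHM FOR CBWK

XPD runs in epochs and has three components.

- **Extrapolated prices.** A weight vector $v$ tracks overspending. The price depends on $v$ and on its change since the start of each current dyadic interval. Prices are thus higher on the way up than on the way down.
- **Profit test.** The profit $W$ is the priced overspending in the current epoch. An epoch ends once $W$ reaches half the inverse step size $H_i$.
- **Price scale.** The multiplier $Z_i$ is proportional to the estimated reward so far, divided by the budget share of the elapsed time.

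Vector products, square roots and positive parts are coordinatewise, and $\|\cdot\|$ is the Euclidean norm. Let $[u]_j=2^j\lfloor u/2^j\rfloor$.

---

**Algorithm 1: XPD**

Set $L=\lceil\log_2(20KT)\rceil$, $M=2L$ and $\kappa=64ML$. For epochs $i=1,2,\dots$, with first round $s_i$ and $s_1=1$:

1. **Initialization.** Set $Y_i=1+\sum_{t<s_i}y_t$ and
$$Z_i=\frac{\kappa Y_i}{bs_i},\qquad H_i=20\sqrt B\;2^{\lfloor (i-1)/M\rfloor},\qquad v_0=\frac{\mathbf 1}{\sqrt{KH_i}},\qquad W_0=0 .$$
2. For $u=0,1,\dots$, in round $t=s_i+u$:
   - **Pricing.** Set $z_u=v_u+\frac1L\sum_{j=0}^{L-1}\big(2v_u-v_{[u]_j}\big)^+$ and $\mu_t=v_uz_u$.
   - **Decision.** Play $a_t\in\arg\max_a\ \hat r_t(x_t,a)-Z_i\,\mu_t\cdot\check c_t(x_t,a)$ and pass the feedback to the oracles.
   - **Pacing.** With $y_t=\hat r_t(x_t,a_t)$ and $g_t=\check c_t(x_t,a_t)-b\mathbf 1$, set
$$v_{u+1}=v_u(\mathbf 1+g_t/H_i),\qquad W_{u+1}=W_u+\mu_t\cdot g_t.$$
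   - **Test.** If $W_{u+1}\ge H_i/2$, end the epoch and call it *profitable*. Otherwise, if $u+1=s_i$, end it and call it *expired*.

---

Besides the oracle calls, each round takes one maximization over actions and $O(KL)$ arithmetic operations.

## 4 MAIN RESULTS

Throughout, $C$ denotes an absolute constant that may change between occurrences.

**Theorem 1** *Suppose Assumptions 1 and 2 hold and the instance has margin $\delta\in[0,1]$. Let $Z=\nu^*/b$ and $\rho=1-\delta+\min\{1,K/Z\}$. For every $1\le B\le T$, XPD satisfies*

$$\mathrm{Regret}(T)\le(1+2Z)U+CL^6\Big((1+Z)m+Z\sqrt{B(1+m\rho)}\Big).$$

**Theorem 2** *Let $16\le B\le T/2$, $0<\nu\le1/2$, $\delta\in[0,1]$, $U\ge0$ and $K,m\ge1$. Put $Z=\nu/b$ and define $\rho$ as above. For every algorithm, even one that knows these parameters, there are an instance with $\nu^*=\nu$ and margin $\delta$, and oracles, such that Assumptions 1 and 2 hold and*

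$$\mathrm{Regret}(T)\ge\frac1C\min\Big\{T\nu,\ (1+Z)U+Zm+Z\sqrt{B(1+m\rho)}\Big\}.$$

**Remark 1** *Take $U=\tilde O(\sqrt T)$ and $B\ge\sqrt T$. Since $\rho\le2$, Theorem 1 gives $\tilde O((1+Z)\sqrt T)$ for every margin and every $m\le T/B$. At $m=1$, this removes the factor $1/\delta$ from one bound of Guo & Liu and the factor $(B/\sqrt T)^{1/2}$ from the budget term of the other. For larger $m$, dependence adds to the learning error and does not multiply it.*

**Remark 2** *When $\delta\le1/2$ or $Z\le K$, we have $\rho=\Theta(1)$ and the margin does not affect the rate. Otherwise it can. For example, let $K=1$, $\nu=1/2$, $B=T^{3/4}$ and $m=U=\sqrt T$. The minimax regret is $\tilde\Theta(T^{3/4})$ at $\delta=1$ and $\tilde\Theta(T^{7/8})$ at every fixed $\delta<1$. An avoidable burst of cost can be declined at a loss of at most one per round. An unavoidable burst loses $Z$ per unit of resource.*

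**Remark 3** *Apart from logarithms, which we have not optimized, the only unmatched term is the additive $m$. It is dominated if $Z\ge1$ or $m\le U$. The term $Zm$ is needed because Assumption 1 leaves the first block unrestricted. Theorem 2 concerns the benchmark $T\nu^*$ and the worst case over oracles. It makes no claim about a particular function class or about regret against the best dynamic policy.*

A new algorithm is needed for Theorem 1. With one resource, AUPD maximizes $V\hat r_t-Q_t\check c_t$ and updates $Q_{t+1}=(Q_t+\check c_t(x_t,a_t)-b)^+$ from $Q_1=0$.

**Proposition 1** *Let $B=T/2$, let $m\ge16$ be an even divisor of $T$, and let $m/2\le V\le T/8$. There are two instances with a null action and exact oracles, one i.i.d. and one of memory $m$, on which AUPD has regret at least $V/4$ and $mT/(256V)$, respectively.*

With the published choice $V=b\sqrt T$ and $m=\sqrt T$, the second bound is linear in $T$.

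## 5 THEORETICAL ANALYSIS

This section derives Theorem 1 from four lemmas. The first three are proved in Appendix A.

### 5.1 REGRET DECOMPOSITION

For a set of rounds $I$, write $r^*(I)=\sum_{t\in I}r^*(x_t)$. Assumption 1 gives $\mathbb E\,r^*([T])\ge T\nu^*-2m-1$. Hence

$$\mathrm{Regret}(T)\le 2m+1+\mathbb E\Big[\underbrace{r^*([\tau])-\sum_{t\le\tau}r(x_t,a_t)}_{\text{before stopping}}+\underbrace{r^*((\tau,T])}_{\text{after stopping}}\Big].\tag{1}$$

Guo & Liu bound these two parts separately. We show that the first contains a negative term which cancels the cost of overspending in the second.

Let $E_1,\dots,E_N$ be the epochs restricted to $[\tau]$. Put $s_{N+1}=\tau+1$ and $Y_{N+1}=1+\sum_{t\le\tau}y_t$. For a finite sequence of vectors $p$, define

$$\|p\|_{\rm var}^2=\sup_{t_0\le t_1\le\cdots}\ \sum_l\|p_{t_{l+1}}-p_{t_l}\|^2 .$$

**Lemma 1** *The following hold on every sample path.*

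*(a) Every price satisfies $\|\mu_t\|_1\le3$, and the profit is always at least $-2\sqrt B$.*

*(b) In every epoch, $\|(\sqrt{\mu_t})_{t\in E_i}\|_{\rm var}^2\le72L^2$.*

*(c) Fewer than $L$ epochs expire, $N\le ML$, and $\sum_{t\le\tau}g_t^{(k)}\le\Gamma:=2MLH_N$ for every $k$.*

### 5.2 REGRET BEFORE STOPPING

For a sufficiently large absolute constant $C_0$, put

$$D=C_0mL,\qquad \Delta=C_0\big(\sqrt B+L\sqrt{m\rho B}+mL^2\big),\qquad R=9D+7ML\kappa Z\Delta .$$

Let $G_i=Z_iH_i/2$ if epoch $i$ is profitable, and $G_i=0$ otherwise.

**Lemma 2** *There is an event $\mathcal E$ of probability at least $1-2/T$ on which the inequalities of Assumption 2 hold, together with the following.*

*(a) For every interval $I\subseteq[T]$, $\big|r^*(I)-\nu^*|I|\big|\le\nu^*|I|/2+D$.*

*(b) For every $k$, $\sum_{t\le\tau}\big(\mathcal C_t^{(k)}-c^{(k)}(x_t,a_t)\big)\le5L\sqrt B$.*

*(c) For every $i\le N$ and both $\alpha\in\{0,1\}$,*

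$$Y_{i+1}-Y_i\ \ge\ \alpha\,r^*(E_i)+G_i-(Z_i+\alpha Z)\Delta.\tag{2}$$

The margin enters in part (c). Its proof compares XPD with a policy that switches from $\pi^*$ to $\pi^0$ whenever $\pi^*$ is too expensive at a lagged price.

**Lemma 3** *On $\mathcal E$, the regret before stopping is at most $17R+1+U-2Z\Gamma$.*

### 5.3 REGRET AFTER STOPPING

**Lemma 4** *On $\mathcal E$, the regret after stopping is at most $2Z(\Gamma+U+6L\sqrt B)+D$.*

*Proof.* If $\tau<T$, some resource $k$ has total cost at least $B-1$. Lemma 1(c), Assumption 2 and Lemma 2(b) give

$$B-1\le\sum_{t\le\tau}\mathcal C^{(k)}_t\le b\tau+\Gamma+U+5L\sqrt B .$$

Thus $b(T-\tau)\le\Gamma+U+6L\sqrt B$. Apply Lemma 2(a) to $(\tau,T]$. ∎

**Proving Theorem 1:** Add Lemmas 3 and 4, so that the terms in $\Gamma$ cancel. The complement of $\mathcal E$ contributes at most $2$ to (1). Therefore

$$\mathrm{Regret}(T)\le(1+2Z)U+17R+D+12ZL\sqrt B+2m+4 .$$

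The theorem follows because $ML\kappa=256L^4$. ∎

The proof uses only two facts about stopping: every total cost through $\tau$ is at most $B+1$, and one is at least $B-1$ if $\tau<T$. It therefore also covers the stopping rule of Guo & Liu, which charges mean costs.

## 6 CONCLUSIONS

When $Z\ge1$, we have determined the minimax regret of CBwK with optimistic oracles, up to logarithms, as a function of the budget, the number of resources, the memory and the margin. One algorithm attains it without knowing $Z$, the memory or the margin. It remains open whether the additive $m$ can be removed when $Z<1$. The constants in XPD were chosen for the proof, and we have not tested it empirically.

## A REGRET ANALYSIS

### A.1 PROOF OF LEMMA 1

Fix an epoch, write $H=H_i$, and index $\mu$ and $g$ by the local time $u$. The weights are positive and $v_u\le z_u\le3v_u$. Hence $v_u^2\le\mu_u\le3v_u^2$.

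**Profit controls movement.** For $h>0$, let $F_h(x)=x^2/2+((2x-h)^+)^2/4$. Its derivative $x+(2x-h)^+$ is 3-Lipschitz, so

$$F_h'(x)(x'-x)\ge F_h(x')-F_h(x)-\tfrac32(x'-x)^2.\tag{3}$$

Also, for $x\ge0$,

$$F_h(x)-F_h(h)\ge x^2-h^2+\tfrac14(x-h)^2.\tag{4}$$

Indeed, the left side minus the right side equals $(x-h)^2/4$ if $x\ge h/2$, and $x(2h-3x)/4\ge0$ otherwise.

Suppose $n$ rounds of the epoch are complete. For each level $j<L$, cut $[0,n]$ at the multiples of $2^j$. Let $\mathcal V_n$ be the sum of $\|v_{u'}-v_u\|^2$ over all the resulting pieces $[u,u']$ and all levels.

We have $\mu_u\cdot g_u=Hz_u\cdot(v_{u+1}-v_u)$. Each coordinate of $z_u$ is the average over $j$ of $F'_h(v_u)$ with $h=v_{[u]_j}$. Sum (3) within each piece, apply (4), and average over the levels. Since $\|v_0\|^2=1/H$,

$$W_n\ge H\Big(\|v_n\|^2+\frac{\mathcal V_n}{4L}\Big)-1-\frac3{2H}\sum_{u<n}\|v_ug_u\|^2 .$$

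**Part (a).** We prove $\|v_n\|\le1$ by induction. Assume it for all $u<n$, so that $\|\mu_u\|_1\le3$. Every $g\in[-b,1]$ satisfies $g^2\le g+2b$. The last sum is therefore at most $W_n+6B$, and

$$\|v_n\|^2+\frac{\mathcal V_n}{4L}\le\Big(1+\frac3{2H}\Big)\frac{W_n}H+\frac{9B}{H^2}+\frac1H.\tag{5}$$

The profit test gives $W_{n-1}<H/2$, so $W_n\le H/2+3$. As $H\ge20\sqrt B\ge20$, the right side of (5) is below $0.78$. This completes the induction and shows $\mathcal V_n\le4L$. The left side of (5) is nonnegative, so $W_n\ge-9B/H-1\ge-2\sqrt B$.

**Part (b).** An integer interval in $[0,n]$ is a non-overlapping union of at most $2L$ dyadic intervals. Non-overlapping intervals use different dyadic intervals. Cauchy–Schwarz gives $\|v\|_{\rm var}^2\le2L\mathcal V_n\le8L^2$.

On the convex set $0<v\le z\le3v$, the partial derivatives of $\sqrt{vz}$ in $v$ and $z$ are at most $1$ and $1/2$. Thus, coordinatewise,

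$$|\sqrt{\mu_u}-\sqrt{\mu_{u'}}|\le\tfrac52|v_u-v_{u'}|+\frac1{2L}\sum_{j<L}|v_{[u]_j}-v_{[u']_j}| .$$

Each map $u\mapsto[u]_j$ is nondecreasing, so $(v_{[u]_j})_u$ has variation at most $\|v\|_{\rm var}$. Minkowski's inequality gives $\|\sqrt\mu\|_{\rm var}\le3\|v\|_{\rm var}$, which proves (b).

**Part (c).** Let $S=\sum_{u<n}g_u^{(k)}$. From $v_n^{(k)}\le1$ and $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$,

$$\tfrac12\ln(KH)\ge S/H-(S+2B)/H^2 .$$

Since $H\ge20\sqrt B\ge20$, this gives $S\le H\ln(KH)$.

An expired epoch doubles $s_i$, so at most $\log_2(T+1)<L$ epochs expire. Call the $M$ epochs that share a value of $H$ a *group*. Every group except possibly the last contains a profitable epoch, which requires $H/2\le3T$. Hence $H_N\le20T$, there are at most $L$ groups, and $\ln(KH_i)\le L$. Summing over the epochs gives $\sum_{t\le\tau}g_t^{(k)}\le L\sum_iH_i\le2MLH_N$. ∎

### A.2 PROOF OF LEMMA 2

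Let $\mathcal E$ be the intersection of the event in Assumption 2 with the concentration events below. We apply Lemma 5 (Appendix C) at most $5T^2$ times and Ville's inequality $K$ times. These fail with total probability at most $(20T^2+K)e^{-4L}\le1/T$.

**Part (a).** Apply Lemma 5 with $\phi_q=r^*$ and $\sigma^2=\nu^*$ to every range of blocks. All but at most $3m$ rounds of $I$ lie in complete blocks $J_q\subseteq I$ with $q\ge2$. The deviation is therefore at most $C(\sqrt{mL\nu^*|I|}+mL)\le\nu^*|I|/2+D$.

**Part (b).** Let $\eta=1/\sqrt B$. Let $S_n$ and $\bar S_n$ be the sums of $\mathcal C_t^{(k)}$ and $c^{(k)}(x_t,a_t)$ through round $n$. Since $e^\eta-1\le\eta(1+\eta)$, the process $\exp(\eta S_n-\eta(1+\eta)\bar S_n)$ is a supermartingale. By Ville's inequality it stays below $e^{4L}$ with probability at least $1-e^{-4L}$. In that case $S_\tau-\bar S_\tau\le\eta S_\tau+4L/\eta\le5L\sqrt B$.

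**Part (c).** Fix an epoch $i$ and $\alpha\in\{0,1\}$. Put

$$\gamma=\alpha/Z_i,\qquad \rho_\gamma=1-\delta+\min\{1,K\gamma\}.$$

Consider any distribution over actions at $x_t$, with mean reward $\tilde r$ and mean cost $\tilde c$. The decision rule and optimism give

$$y_t\ge\tilde r+Z_i\,\mu_t\cdot g_t-Z_i\big(\mu_t\cdot\tilde c-b\|\mu_t\|_1\big).\tag{6}$$

Call $J_q$ *interior* if $q\ge2$ and $J_{q-1}\cup J_q\subseteq E_i$. At most $3m$ rounds of $E_i$ lie outside interior blocks. For these rounds, (6) with $\pi^*$ gives

$$y_t\ge\alpha r^*(x_t)+Z_i\,\mu_t\cdot g_t-3Z_i.\tag{7}$$

*Step 1: lagged prices.* For $t\in J_q$, let $\bar\mu_q=\mu_{(q-2)m+1}$ and $d_t=\|\sqrt{\mu_t}-\sqrt{\bar\mu_q}\|$. The vector $\bar\mu_q$ is $\mathcal F_{(q-2)m}$-measurable. Within one residue class of $t$ modulo $2m$, the intervals $[(q-2)m+1,t]$ are disjoint. Lemma 1(b) therefore gives

$$\sum_{t\text{ interior}}d_t^2\le144\,mL^2.\tag{8}$$

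*Step 2: the comparator.* Define the following functions of the context:

$$\ell^*=\bar\mu_q\cdot c^*,\qquad \ell^0=\bar\mu_q\cdot c^0,$$
$$f_q=\min\{\ell^*,\gamma+\ell^0\},\qquad w_q=\ell^0+\min\{\ell^*,\gamma\}\,\|c^*\|_\infty .$$

We have $\ell^*\le3\|c^*\|_\infty$, $f_q\le\ell^0+\min\{\ell^*,\gamma\}$ and $P\|c^*\|_\infty\le Kb$. These imply

$$Pf_q\le b\|\bar\mu_q\|_1,\qquad f_q^2\le3w_q,\qquad w_q\le6,\qquad Pw_q\le3b\rho_\gamma.\tag{9}$$

In (6), use $\pi^*$ if $\ell^*(x_t)\le\gamma+\ell^0(x_t)$, and use $\pi^0$ otherwise. In both cases,

$$\tilde r-Z_i\,\bar\mu_q\cdot\tilde c\ge\alpha r^*(x_t)-Z_if_q(x_t),\qquad(\bar\mu_q\cdot\tilde c)\,\|\tilde c\|_\infty\le w_q(x_t).$$

For $\pi^0$, the first inequality holds because $\tilde r\ge0$ and $Z_i\gamma=\alpha\ge\alpha r^*(x_t)$.

The triangle inequality in the Euclidean seminorm weighted by $\tilde c$ gives $\sqrt{\mu_t\cdot\tilde c}\le\sqrt{\bar\mu_q\cdot\tilde c}+d_t\sqrt{\|\tilde c\|_\infty}$. Lemma 1(a) gives $\|\bar\mu_q\|_1-\|\mu_t\|_1\le4d_t$. Substituting into (6) and using (9),

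$$y_t\ge\alpha r^*(x_t)+Z_i\,\mu_t\cdot g_t-Z_i\Big[f_q(x_t)-Pf_q+2d_t\sqrt{w_q(x_t)}+d_t^2+4bd_t\Big].\tag{10}$$

*Step 3: concentration.* For every deterministic range $[q_1,q_2]$ and both values of $\alpha$, apply Lemma 5 to $(f_q)$ and $(w_q)$ with $\sigma^2=18b\rho_\gamma$. In this application, $\gamma$ is computed from the price scale in force in round $(q_1-2)m+1$, so it is $\mathcal F_{(q_1-2)m}$-measurable. In rounds that are never started, set the price to $0$ and the scale to $1$.

The interior blocks of $E_i$, if any, form one such range, and its $\gamma$ equals $\alpha/Z_i$. Over the interior rounds we obtain

$$\sum\big(f_q(x_t)-Pf_q\big)\le C\big(\sqrt{mL\rho_\gamma B}+mL\big),\qquad\sum w_q(x_t)\le C(\rho_\gamma B+mL).$$

By (8) and Cauchy–Schwarz, the brackets in (10) sum to at most

$$C\Big(L\sqrt{m(\rho_\gamma+b)B}+mL^2\Big).$$

*Step 4: summation.* Since $\nu^*\le1$, we have $b\le\min\{1,K/Z\}\le\rho$. Also $\rho_\gamma\le\rho\max\{1,\alpha Z/Z_i\}$. Hence

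$$Z_i\sqrt{\rho_\gamma+b}\le\sqrt{2\rho}\,(Z_i+\alpha Z).$$

Lemma 1(a) and the profit test give $Z_i\sum_{t\in E_i}\mu_t\cdot g_t\ge G_i-2Z_i\sqrt B$. Summing (7) and (10) proves (2). ∎

### A.3 PROOF OF LEMMA 3

Put $\theta=\kappa\Delta/b$. Then $Z_i\Delta=\theta Y_i/s_i$, $Z\Delta\le\nu^*\theta$ and $R=9D+7ML\nu^*\theta$.

**Claim.** *Suppose $A_1=0$, $A_i\le4\nu^*s_i+D$ for $i\le N+1$, and $Y_{i+1}-Y_i\ge A_{i+1}-A_i-(Z_i+Z)\Delta$ for $i\le N$. Then $Y_i\ge A_i-R$ for all $i\le N+1$.*

To prove this, let $e_i=A_i-Y_i$. If $s_i<\max\{\theta,D/\nu^*\}$, then $s_{i+1}\le2s_i$ gives $e_{i+1}\le A_{i+1}\le8\nu^*\theta+9D$. Otherwise,

$$e_{i+1}\le(1-\theta/s_i)e_i+\theta A_i/s_i+\nu^*\theta\le e_i^++6\nu^*\theta .$$

Since $e_1<0$, $N\le ML$ and $ML\ge8$, the claim follows.

By Lemma 2(a) and (2) with $\alpha=1$, the claim applies to $A_i=r^*([1,s_i))$. It gives $Y_{N+1}\ge r^*([\tau])-R$ and

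$$Y_i\ge\nu^*(s_i-1)/2-D-R\ge\nu^*s_i/2-2R.$$

In particular,

$$\nu^*s_i\ge8R\quad\Longrightarrow\quad Z_i\ge\kappa Z/4.\tag{11}$$

We next show that

$$Y_{N+1}\ge r^*([\tau])+2Z\Gamma-17R.\tag{12}$$

This is immediate if $Z\Gamma\le8R$, so suppose $Z\Gamma>8R$. Then $H_N>28\kappa\Delta>H_1$. There is therefore a complete group with $H=H_N/2\ge4\Delta$, and $\Gamma=4MLH$.

Consider a profitable epoch in this group with $bs_i<\Gamma$. By (2) with $\alpha=0$,

$$Y_{i+1}\ge Y_i+Z_iH/4\ge Y_i\big(1+\kappa H/(4\Gamma)\big)=5Y_i .$$

The sequence $Y_i$ is nondecreasing and lies in $[1,T+1]$, so there are fewer than $L$ such epochs. Fewer than $L$ epochs expire, and the group has $2L$ epochs. It thus contains a profitable epoch $j$ with $bs_j\ge\Gamma$.

For this epoch, $\nu^*s_j\ge Z\Gamma>8R$. By (11), $G_j\ge\kappa ZH/8=2Z\Gamma$. Now apply the claim to

$$A_i=r^*([1,s_i))+2Z\Gamma\,\mathbb 1\{i>j\}.$$

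The increment condition holds by (2) with $\alpha=1$. The size condition holds because $Z\Gamma\le\nu^*s_j$. This proves (12).

Finally, Assumption 2 gives $\sum_{t\le\tau}r(x_t,a_t)\ge Y_{N+1}-1-U$. ∎

## B LOWER BOUNDS

### B.1 PROOF OF THEOREM 2

We give one instance for each of the terms

$$Zm,\quad Z\sqrt B,\quad Z\sqrt{m(1-\delta)B},\quad \sqrt{mZB\min\{K,Z\}},\quad U,\quad ZU,$$

truncated at $T\nu$. Taking the largest proves the theorem. All instances have $\nu^*=\nu$, and unmentioned resources are never consumed. All except (iii) have margin $1$. The oracles are exact in (i)–(iv). Instances (ii)–(iv) use the familiar binomial fluctuation argument for gaps to the fluid benchmark (see Arlotto & Gurvich, 2019).

**(i) Initial block.** In the first $m'=\min\{m,\lfloor B\rfloor\}$ rounds, every action has reward $0$ and cost $1$. All later rounds share a context with a null action and an action of reward $\nu$ and cost $b$. The learner earns at most $Z(B-m')$, so its regret is at least $Zm'$. If $m>B/8$, this proves the theorem. Assume from now on that $m\le B/8$.

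**(ii) Cost noise.** There is one context, a null action, and an action of reward $\nu$ with Bernoulli($b$) cost. Let $S_n$ be the total cost of its first $n$ plays, and put $t_0=\lceil T-\sqrt B/(64b)\rceil\ge T/2$. By Lemma 6 with block length $1$, we have $S_{t_0}>B$ with probability at least $1/64$. On this event, fewer than $t_0$ plays are completed. The reward never exceeds $T\nu$, so the regret is at least $Z\sqrt B/4096$.

**(iii) Unavoidable bursts.** If $(1-\delta)B<8m$, instance (i) covers this term. Otherwise let $p=2b\min\{1-\delta,1/2\}$, so that $(1-\delta)B\le pT\le B$.

Each block is independently *busy* with probability $p$, and the context shows whether it is. The passive action has reward $0$. It costs $1/2$ in busy rounds and $0$ otherwise. The active action has reward $\nu$ and costs an extra $b-p/2$. The passive policy gives margin $\delta$.

Let $S_t$ count the busy rounds up to $t$, and let $n\le\tau$ count the completed active plays. Since $S_n\le S_\tau$, we have $(b-p/2)n+S_n/2\le B$. Put $t_0=\lceil T-\sqrt{pmT}/(64b)\rceil\ge T/2$. By Lemma 6, with probability at least $1/64$,

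$$S_{t_0}-pt_0>\sqrt{pmt_0}/16\ge2b(T-t_0).$$

Then $(b-p/2)t_0+S_{t_0}/2>B$, which forces $n<t_0$. The regret is at least $Z\sqrt{m(1-\delta)B}/4096$.

**(iv) Avoidable bursts.** Put

$$K'=\max\{1,\lfloor\min\{K,Z\}\rfloor\},\qquad r_0=\min\{1,Z\},\qquad p=\nu/(K'r_0).$$

Then $p\ge b$ and $K'p\le1/2$. Each block independently has type $k\in[K']$ with probability $p$ each, and is otherwise empty. A null action is always available. A round of type $k$ also offers reward $r_0$ for $b/p$ units of resource $k$.

If $S^{(k)}$ rounds have type $k$, at most $\min\{S^{(k)},pT\}$ of them are accepted. Lemma 6 and $K'r_0\ge\min\{K,Z\}/2$ show that the regret is at least

$$K'r_0\sqrt{pmT}/8\ge\sqrt{mZB\min\{K,Z\}}/12 .$$

**(v) Reward estimation.** Contexts are i.i.d. and uniform on $T^2$ points. The expected number of rounds with a previously seen context is at most $1/2$. Each context has a null action and two other actions. One of the two is labeled *good*, uniformly and independently across contexts.

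All costs are zero. The good action has reward $\nu$ and the other has reward $\nu-\epsilon$, where $\epsilon=\min\{U/T,\nu\}$. The oracle reports $\nu$ for both. At a new context, the learner misses the good action with probability at least $1/2$. The regret averaged over labelings, and hence for some labeling, is at least $\min\{U,T\nu\}/4$.

**(vi) Cost estimation.** Let $U'=\min\{U,B\}$. If $U'<8$, instance (ii) covers this term. Otherwise use the contexts and labels of (v). Both non-null actions have reward $\nu$. The good one costs $b$ and the other costs $b+\epsilon$, where $\epsilon=U'/T$. The oracle reports $b$ for both.

Let $n$ count the non-null plays, including a possible void round. Their total cost is at most $B+1$. Averaged over labelings, it is at least $(b+\epsilon/2)\mathbb En-\epsilon/4$. Hence $\mathbb En\le T(B+2)/(B+U'/2)$, and some labeling has regret at least $ZU'/6$. ∎

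### B.2 PROOF OF PROPOSITION 1

For the i.i.d. instance, use one context with reward–cost pairs $(0,0)$, $(1/2,1/2)$ and $(3/4,1)$. Here $\nu^*=1/2$. AUPD plays the third action while $Q_t<V/2$, hence at least $V$ times. Its total reward equals its total cost minus a quarter of the number of these plays. The regret is therefore at least $V/4$.

For the second instance, alternate runs of $n=m/2$ *high* and $n$ *low* contexts. Rejecting is the null action. Accepting costs $1$ and earns $1/2+h$ in high rounds and $1/2$ in low rounds, where $h=n/(8V)$. Thus $T\nu^*=T/4+hT/2$.

AUPD accepts only if $Q_t\le V/2+Vh$, and rejects only if $Q_t\ge V/2$. From round $\lceil V\rceil+1$ on, the queue therefore stays in $[V/2-1/2,\ V/2+Vh+1/2]$. In each high run starting from then on, AUPD accepts at most $n/2+Vh+1\le3n/4$ times.

There are at least $(T-V-m)/m\ge T/(2m)$ such runs, so at least $T/16$ high rounds are missed. At most $T/2$ rounds are accepted in total. The regret is at least $hT/16=mT/(256V)$. ∎

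## C SUPPORTING LEMMAS

We use Freedman's (1975) inequality in the following form. Suppose martingale differences are bounded by $h$ in absolute value and their conditional variances sum to at most $s$. Then their sum exceeds $\sqrt{2s\Lambda}+2h\Lambda/3$ in absolute value with probability at most $2e^{-\Lambda}$.

**Lemma 5** *Under Assumption 1, fix complete blocks $J_{q_1},\dots,J_{q_2}$ with $q_1\ge2$, containing $n$ rounds in total. Let $\phi_q:\mathcal X\to[0,6]$ be $\mathcal F_{(q-2)m}$-measurable with $P\phi_q^2\le\sigma^2$, where $\sigma$ is $\mathcal F_{(q_1-2)m}$-measurable. With probability at least $1-4e^{-4L}$,*

$$\Big|\sum_{q=q_1}^{q_2}\sum_{t\in J_q}\big(\phi_q(x_t)-P\phi_q\big)\Big|\le C\big(\sigma\sqrt{mLn}+mL\big).$$

*Proof.* Condition on $\mathcal F_{(q_1-2)m}$, and let $X_q=\sum_{t\in J_q}\phi_q(x_t)\in[0,6m]$. Assumption 1 and Cauchy–Schwarz give

$$\big|\mathbb E[X_q\mid\mathcal F_{(q-2)m}]-mP\phi_q\big|\le6m/T,\qquad\mathbb E[X_q^2\mid\mathcal F_{(q-2)m}]\le m^2(\sigma^2+36/T).$$

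For each parity of $q$, the centered variables are martingale differences with total conditional variance at most $m(n\sigma^2+36)$. Apply Freedman's inequality to each parity with $\Lambda=4L$. The total bias is at most $6$. ∎

**Lemma 6** *Mark each block of length $m$ independently with probability $p\le1/2$. Let $S_t$ count the marked rounds in $[t]$. If $pt\ge4m$, then*

$$\mathbb E(pt-S_t)^+\ge\sqrt{pmt}/8,\qquad\mathbb P\big(S_t-pt>\sqrt{pmt}/16\big)\ge1/64 .$$

*Proof.* The variable $X=S_t-pt$ is a sum of independent centered terms bounded by $m$. Its variance satisfies $\sigma^2\ge pmt/4\ge m^2$, so $\mathbb EX^4\le3\sigma^4+m^2\sigma^2\le4\sigma^4$. Hölder's inequality gives $\mathbb E|X|\ge\sigma^3/\sqrt{\mathbb EX^4}\ge\sigma/2$. Hence $\mathbb EX^+=\mathbb E(-X)^+\ge\sigma/4$, which proves the first bound. The Paley–Zygmund inequality applied to $X^+$ gives $\mathbb P(X>\sigma/8)\ge1/64$, which proves the second. ∎
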